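# On the Minimizer Selected by Finite-Difference HalpernSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** HalpernSGD is designed to find the Euclidean projection of its anchor onto the solution set $S$ of a smooth convex problem. We ask which minimizer it selects when gradients are replaced by central differences with a slowly vanishing radius. If $S$ has nonempty interior and a smooth boundary, the answer is the projection in another norm, whose unit ball is the convex hull of the differencing directions. Thus Kiefer–Wolfowitz differences almost surely select $\ell^1$-nearest minimizers and SPSA selects $\ell^\infty$-nearest minimizers, although the bias of both estimators tends to zero uniformly. This happens when one explicit combination of the coefficients and the noise level tends to zero. When it tends to infinity, the Euclidean projection is recovered. In particular, observation noise alone can change the limit. If $S$ has corners, the iterates may fail to converge.

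## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $S:=\arg\min f$ be nonempty, and fix an anchor $u\in\mathbb R^d$. HalpernSGD is the stochastic Halpern iteration [7, 5]
$$
X_{n+1}=\alpha_nu+(1-\alpha_n)(X_n-\varepsilon_nG_n), \tag{1.1}
$$
where $G_n$ estimates $\nabla f(X_n)$. Colao and Foglia [5] prove almost sure convergence to the Euclidean projection $P_S(u)$ under summability conditions on noise and bias. For finite differences of radius $\rho_n$, and without further regularity of $f$, their bias condition is
$$
\sum_n\varepsilon_n^2\rho_n^2/\alpha_n<\infty. \tag{1.2}
$$
Observation noise is amplified by $1/\rho_n$, so it is natural to let the radius vanish more slowly than (1.2) allows. Which minimizer does the anchor select then?

We answer this question for solution sets with interior, such as those of feasibility problems and of data fitting up to a tolerance. Let $K$ be the convex hull of the differencing directions and $\sigma\ge0$ the noise level. For $f$ growing quadratically away from $S$, set
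$$
\kappa_n=\frac{\alpha_n}{\varepsilon_n\rho_n}+\frac{\sigma^2\varepsilon_n}{\rho_n^4}.
$$
If $\kappa_n\to0$ and $\partial S$ is smooth, then $X_n$ approaches the points of $S$ nearest to $u$ in the norm with unit ball $K$ (Theorem 5.1). If $\kappa_n\to\infty$, then $X_n\to P_S(u)$, even when (1.2) fails (Theorem 6.2). Both theorems extend to other growth exponents. Appendix B shows that a constant $\kappa_n$ can produce a third limit, and that smoothness of $\partial S$ cannot be dropped.

For instance, let $f(x)=\frac12(\|Hx-y\|-\lambda)_+^2$, $u=0$, $\alpha_n=1/(n+2)$ and $\varepsilon_n=n^{-3/4}$. With noisy coordinate differences of radius $n^{-1/6}$, the iteration solves the basis pursuit denoising problem $\min\{\|x\|_1:\|Hx-y\|\le\lambda\}$, although it never evaluates an $\ell^1$ norm. With radius $n^{-1/5}$ it minimizes $\|x\|_2$ instead. Removing the noise from the second run brings back $\|x\|_1$.

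The mechanism is geometric. A weak pull toward the anchor is stopped as soon as the outermost query point leaves $S$. Only directions that nearly maximize the inner product with the outer normal are then active, and these encode optimality in the norm of $K$. A stronger pull, or enough noise, carries all query points outside $S$, where they reproduce the gradient. Section 8 compares these results with earlier work.

## 2. Preliminaries

We normalize $\min f=0$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $d_E$ and $P_E$ are the distance to and the projection onto a closed convex set $E$. We work with a filtration $(\mathcal F_n)$ and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The letters $c,C$ denote positive deterministic constants that may change from line to line. Dependence on an auxiliary parameter is shown by a subscript.

**Assumption 2.1.** The set $S$ has an interior point $x^\circ$ and is the sum of a compact set and a linear subspace $N$, possibly $\{0\}$. There are $\gamma\ge2$ and $\mu>0$ such that $f(x)\ge\mu\,d_S(x)^\gamma$ whenever $d_S(x)\le1$.

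Convexity gives $\langle\nabla f(x),y-x\rangle\le-f(x)$ for $y\in S$. Hence $\nabla f(x)\in N^\perp$. It also gives
$$
f\ge\mu\min\{d_S^\gamma,d_S\},\qquad \|\nabla f(x)\|\ge\mu\,d_S(x)^{\gamma-1}\quad\text{if }d_S(x)\le1. \tag{2.1}
$$
We call $S$ *smooth* if it has exactly one outer unit normal at each boundary point.

A *stencil* is a finite symmetric Borel measure $\nu$ with compact support and $\int vv^\top d\nu(v)=I$. Put $K:=\operatorname{conv}(\operatorname{supp}\nu)$, and fix $r,R>0$ with $r\mathbb B\subset K\subset R\mathbb B$. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $h(p):=\max_{v\in K}\langle p,v\rangle$ be its dual norm. Define
$$
\Delta:=\min_{y\in S}\|u-y\|_K,\qquad \Pi_K(u):=\{y\in S:\|u-y\|_K=\Delta\}.
$$

For a point $x$ and a radius $\rho>0$, set
$$
D(v):=\frac{f(x+\rho v)-f(x-\rho v)}{2\rho},\qquad g_\rho(x):=\int D(v)\,v\,d\nu,\qquad A_\rho(x):=\int|D(v)|\,d\nu.
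$$
Then $\|g_\rho(x)\|_K\le A_\rho(x)$. Along the orbit we write $g_n:=g_{\rho_n}(X_n)$, $A_n:=A_{\rho_n}(X_n)$, $d_n:=d_S(X_n)$, and
$$
b_n:=g_n-\nabla f(X_n),\qquad \beta_n:=\max_{v\in K}\|\nabla f(X_n+\rho_nv)-\nabla f(X_n)\|.
$$
Since $D(v)=\frac12\int_{-1}^1\langle\nabla f(x+t\rho v),v\rangle\,dt$, we have
$$
\|b_n\|\le C\beta_n\le C\rho_n,\qquad A_n\le C(\|\nabla f(X_n)\|+\beta_n)\le C(d_n+\rho_n). \tag{2.2}
$$

**Assumption 2.2.** The point $X_0$ and the sequences $\alpha_n\in(0,1)$, $\varepsilon_n\in(0,2/L]$ and $\rho_n>0$ are deterministic, and for a constant $\sigma\ge0$,
$$
\rho_n\downarrow0,\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{\varepsilon_n}\to0,\qquad \sum_n\varepsilon_n^2\Big(1+\frac{\sigma^2}{\rho_n^2}\Big)<\infty. \tag{2.3}
$$
The oracle is $G_n=g_n+\zeta_n+\sigma\rho_n^{-1}W_n$. Here $\zeta_n$ and $W_n$ are $\mathcal F_{n+1}$-measurable, $\mathbb E_n\zeta_n=\mathbb E_nW_n=0$, and
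$$
\|\zeta_n\|\le C(d_n+\rho_n),\qquad \mathbb E_n\|\zeta_n\|\le CA_n,\qquad \mathbb E_n\|W_n\|^3\le C.
$$

The term $\zeta_n$ comes from sampling directions, and $W_n$ from noisy function values. Section 7.1 verifies these bounds for the two classical estimators. Assumptions 2.1 and 2.2 are in force throughout. They imply
$$
\tau_n:=\varepsilon_n^2\,\mathbb E_n\|G_n\|^2\le C\varepsilon_n^2\big((d_n+\rho_n)A_n+\sigma^2\rho_n^{-2}\big). \tag{2.4}
$$
The parameter that decides the selection is
$$
\kappa_n:=\frac{\alpha_n}{\varepsilon_n\rho_n^{\gamma-1}}+\frac{\sigma^2\varepsilon_n}{\rho_n^{\gamma+2}},
\qquad\text{so that}\qquad
\kappa_n\varepsilon_n\rho_n^{\gamma-1}=\alpha_n+\frac{\sigma^2\varepsilon_n^2}{\rho_n^3}. \tag{2.5}
$$

The proofs use three tools. First, for a real or vector sequence $e=(e_n)$, define the *anchored sums*
$$
\mathcal M_0(e):=0,\qquad \mathcal M_{n+1}(e):=(1-\alpha_n)\mathcal M_n(e)+e_n.
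$$
In the real case, write $\Lambda(e_n):=\limsup_n\mathcal M_n(e)$. By Lemma A.1, $\Lambda$ is sublinear, preserves eventual inequalities, vanishes on the terms of a convergent series, and satisfies $\Lambda(\alpha_n)=1$.

Second, let $S_s:=\{x:x+sK\subset S\}$ for $s\ge0$. These sets are closed, convex and invariant under translation by $N$. Fix $s_0>0$ with $x^\circ\in S_{2s_0}$. By Lemma A.2,
$$
S_t+r(t-s)\mathbb B\ \subset\ S_s\ \subset\ S_t+C(t-s)\mathbb B,\qquad 0\le s\le t\le s_0. \tag{2.6}
$$

Third, every nonnegative convex function $\psi$ satisfies
$$
\psi(X_{n+1})\le\alpha_n\psi(u)+\psi(X_n-\varepsilon_nG_n). \tag{2.7}
$$
We mostly take $\psi=(\theta^2+d_E^2)^{1/2}$, with $\theta>0$ and $E$ closed and convex. This function is convex and $1$-Lipschitz, with $\nabla\psi(x)=(x-P_Ex)/\psi(x)$. From $d_E(x+z)\le\|x-P_Ex+z\|$ and concavity of the square root,
$$
\psi(x+z)\le\psi(x)+\langle\nabla\psi(x),z\rangle+\frac{\|z\|^2}{2\psi(x)}. \tag{2.8}
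$$
Auxiliary parameters always range over countable sets, so a single null set suffices in each proof.

## 3. Approach to the solution set

The iterates approach $S$ regardless of the behavior of $\kappa_n$.

**Lemma 3.1.** *Almost surely, $d_n\to0$ and $\sum_n\tau_n<\infty$.*

*Proof.* By (2.1) and (2.2), for all large $n$,
$$
\langle X_n-P_SX_n,g_n\rangle\ge f(X_n)-C\rho_nd_n\ge\tfrac12f(X_n)-C\rho_n.
$$
Apply (2.7) to $d_S^2$. With $o_n:=C(\rho_n+\alpha_n/\varepsilon_n)\to0$, we obtain
$$
d_{n+1}^2-d_n^2\le-\varepsilon_n(f(X_n)-o_n)-2\varepsilon_n\langle X_n-P_SX_n,G_n-g_n\rangle+\varepsilon_n^2\|G_n\|^2.
$$
Let $e_n$ be the sum of the last two terms divided by $1+d_n^2$. By (2.2)–(2.4), $\tau_n/(1+d_n^2)$ has a deterministic summable bound. Thus $e_n$ is a martingale difference with summable variances plus a nonnegative term with summable expectations, and $\sum_ne_n$ converges a.s.

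For $Z_n:=\log(1+d_n^2)$, concavity gives
$$
Z_{n+1}\le Z_n-\varepsilon_n\frac{f(X_n)-o_n}{1+d_n^2}+e_n.
$$
Fix $\theta>0$. For large $n$, the middle term is at most $\varepsilon_no_n$, and it is nonpositive when $Z_n\ge\theta$. If $Z_n\ge\theta$ eventually, then $(Z_n)$ is bounded and the fraction is eventually bounded away from zero. This contradicts $\sum_n\varepsilon_n=\infty$.

Hence $Z_m<\theta$ infinitely often. Summing from the last such $m\le n$ gives $Z_n\le\theta+\varepsilon_mo_m+\sum_{k=m}^{n-1}e_k$, so $\limsup Z_n\le\theta$. Therefore $d_n\to0$, and the summability of $\tau_n$ follows. ∎

The next lemma turns one-step estimates into bounds on anchored sums.

**Lemma 3.2.** *Let $\psi_n\ge0$ be deterministic functions with a common Lipschitz constant, defined for all large $n$. Set*
$$
\mathcal D_n\psi:=\mathbb E_n\psi_{n+1}(X_{n+1})-\psi_n(X_n).
$$
*Almost surely, the series $\sum_n\big(\psi_{n+1}(X_{n+1})-\mathbb E_n\psi_{n+1}(X_{n+1})\big)$ converges and*
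$$
\Lambda(\pm\mathcal D_n\psi)\le\limsup_n\psi_n(X_n).
$$

*Proof.* The terms of the series are martingale differences with conditional variances at most $C\tau_n$. The series therefore converges a.s. by Lemma 3.1. Adding its $n$th term to $\mathcal D_n\psi$ gives the increment of $\psi_n(X_n)$, and Lemma A.1 applies. ∎

## 4. Finite differences near a smooth boundary

In this section $S$ is smooth. Define the approximate unit normals at $x$ by
$$
\mathcal N_\delta(x):=\{p:\|p\|=1,\ \langle p,y-x\rangle\le\delta\text{ for all }y\in S\}.
$$
Let $\omega(\delta)$ be the supremum of $\|p-q\|$ over $d_S(x)\le\delta$ and $p,q\in\mathcal N_\delta(x)$, with $\sup\emptyset=0$. For a unit vector $p$ and $\eta\in(0,1)$, define the cap
$$
\Gamma(p,\eta):=\{v\in K:\langle p,v\rangle>(1-\eta)h(p)\}.
$$

**Lemma 4.1.** *We have $\omega(\delta)\to0$ as $\delta\downarrow0$, and $\pi(\eta):=\inf_{\|p\|=1}\nu(\Gamma(p,\eta))>0$.*

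*Proof.* Suppose that the first claim fails. After translating by elements of $N$, compactness gives a point of $S$ with two distinct outer unit normals, which contradicts smoothness.

Each cap has positive measure because $h(p)$ is attained on $\operatorname{supp}\nu$. By Fatou's lemma this measure is lower semicontinuous in $p$, so its infimum on the sphere is positive. ∎

Part (ii) below is the source of the non-Euclidean selection. It says that when the stencil barely leaves $S$, the inequalities $\langle p,g_\rho\rangle\le h(p)\|g_\rho\|_K\le h(p)A_\rho$ are almost equalities.

**Lemma 4.2.** *There is $c_0>0$ with the following property. For every $\eta\in(0,\frac12)$ there are $\delta,c_\eta>0$ such that, whenever $d_S(x)\le\delta$ and $R\rho\le\delta$:*

*(i) $\langle p,g_\rho(x)\rangle\ge c_0A_\rho(x)$ for all $p\in\mathcal N_\delta(x)$;*

*(ii) if $x\in S_{(1-\eta)\rho}$, then $\langle p,g_\rho(x)\rangle\ge(1-2\eta)h(p)A_\rho(x)$ for all $p\in\mathcal N_\delta(x)$;*

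*(iii) if $x\notin S_{(1-\eta)\rho}$, then $A_\rho(x)\ge c_\eta\rho^{\gamma-1}$.*

*Proof.* Put $c_1:=(1+\nu(K)/\pi(1/4))^{-1}$ and $\theta:=r\min\{\eta/16,c_1/4\}$. Choose $\delta\le\frac12$ with $2R\,\omega(\delta)\le\theta$.

If $v\in K$ and $\nabla f(x+\rho v)\ne0$, convexity shows that the normalized gradient at $x+\rho v$ belongs to $\mathcal N_\delta(x)$. The gradient inequality therefore gives, for $p\in\mathcal N_\delta(x)$ and $v,w\in K$,
$$
f(x+\rho w)-f(x+\rho v)\ge\rho\,\|\nabla f(x+\rho v)\|\,\big(\langle p,w-v\rangle-\theta\big). \tag{4.1}
$$

(i) Let $E:=\{v\in K:|\langle p,v\rangle|\le h(p)/2\}$. For $v\in E$ and $w\in\Gamma(p,1/4)$, (4.1) gives
$$
f(x-\rho w)\le f(x\pm\rho v)\le f(x+\rho w),
$$
so $|D(v)|\le D(w)$. The cap is disjoint from $E$, and it follows that $\int_{K\setminus E}|D|\,d\nu\ge c_1A_\rho(x)$.

By (4.1) again, $D(v)\langle p,v\rangle\ge0$ whenever $|\langle p,v\rangle|\ge\theta$. Hence this product is at least $\frac r2|D(v)|$ outside $E$ and at least $-\theta|D(v)|$ everywhere. Integration proves (i) with $c_0=rc_1/4$.

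(ii) Take $w\in(1-\eta)K$ with $\langle p,w\rangle=(1-\eta)h(p)$. Then $f(x+\rho w)=0$. Since $\theta\le\eta h(p)$, (4.1) gives $f(x+\rho v)=0$ whenever $\langle p,v\rangle\le(1-2\eta)h(p)$. Thus $D(v)>0$ forces $\langle p,v\rangle>(1-2\eta)h(p)$. As $D$ is odd,
$$
D(v)\langle p,v\rangle\ge(1-2\eta)h(p)|D(v)|,\qquad v\in K,
$$
and integration proves (ii).

(iii) Some point of $x+(1-\eta)\rho K$ lies outside $S$. Separating it from $S$ gives a unit vector $p$ such that
$$
\langle p,y-x\rangle\le(1-\eta)\rho h(p),\qquad y\in S.
$$
In particular $p\in\mathcal N_\delta(x)$. Let $w\in\Gamma(p,\eta/2)$ and $v:=(1-\eta/4)w$. Then $\langle p,v\rangle\ge(1-3\eta/4)h(p)$, so
$$
\eta r\rho/4\le d_S(x+\rho v)\le1.
$$
Moreover, $\langle p,w-v\rangle\ge\eta r/8\ge2\theta$ and $\langle p,v+w\rangle\ge\theta$. Two applications of (4.1), together with (2.1), yield
$$
2\rho D(w)\ge f(x+\rho w)-f(x+\rho v)\ge\rho\theta\mu(\eta r\rho/4)^{\gamma-1}.
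$$
Integrate over the cap, whose measure is at least $\pi(\eta/2)$. ∎

## 5. Selection in the stencil norm

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, suppose that $S$ is smooth and $\kappa_n\to0$. Then*
$$
\operatorname{dist}\big(X_n,\Pi_K(u)\big)\to0\qquad\text{a.s.}
$$
*In particular, if $u$ has a unique nearest point in $S$ for the norm $\|\cdot\|_K$, then $X_n$ converges to that point a.s.*

*Proof.* Put $a_n:=\varepsilon_nA_n$. The main task is to show that $\Lambda(a_n)\le\Delta$. Fix $\eta\in(0,\frac12)$, and take $\delta$ for which Lemma 4.2 holds with both $\eta$ and $\eta/3$. Define the nested sets
$$
T_n^j:=S_{(1-j\eta/3)\rho_n},\qquad T_n^1\subset T_n^2\subset T_n^3\subset S.
$$
By Lemma 3.1, we may restrict attention to indices with $d_n\le\delta$ and $R\rho_n\le\delta$.

*Step 1: the indices with $X_n\in T_n^3$ contribute at most about $\Delta$.* For small $s>0$, let $k(x):=\min_{y\in S_s}\|x-y\|_K$, and consider its Moreau envelope
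$$
\varphi(x):=\min_{x'}\Big\{k(x')+\frac{\|x-x'\|^2}{r^2s}\Big\}.
$$
We use the standard properties of this envelope [1]. It is convex, $0\le\varphi\le k$, and $\nabla\varphi$ is Lipschitz. Also, $\nabla\varphi(x)\in\partial k(x')$ at the point $x'=x-\frac12r^2s\nabla\varphi(x)$.

Every subgradient $q$ of $k$ satisfies $h(q)\le1$, with equality at points outside $S_s$. Hence $\|\nabla\varphi\|\le1/r$ and $\|x-x'\|\le rs/2$. By (2.6),
$$
h(\nabla\varphi(x))=1\quad\text{for }x\notin S_{s/2},\qquad \varphi(x)\le\min_{y\in S}\|x-y\|_K+Cs\quad\text{for all }x. \tag{5.1}
$$

Suppose that $\rho_n\le s/2$ and $A_n>0$. Then $X_n\notin S_{s/2}$, so $\nabla\varphi(X_n)=p/h(p)$ for a unit vector $p$. For $y\in S$, convexity gives $\langle p,y-X_n\rangle\le R\varphi(y)\le Cs$. Thus $p\in\mathcal N_\delta(X_n)$ if $s$ is small enough. Lemma 4.2(i) and (ii) now give
$$
\langle\nabla\varphi(X_n),g_n\rangle\ge\max\big\{c_0/R,\ (1-2\eta)\mathbf 1_{\{X_n\in T_n^3\}}\big\}A_n.
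$$
This also holds when $A_n=0$. On the other hand, (2.7) gives
$$
\varepsilon_n\langle\nabla\varphi(X_n),g_n\rangle\le\alpha_n\varphi(u)-\mathcal D_n\varphi+C_s\tau_n.
$$
By (5.1), $\varphi(u)\le\Delta+Cs$ and $\limsup\varphi(X_n)\le Cs$. Apply $\Lambda$, use Lemmas 3.1 and 3.2, and let $s\downarrow0$. We obtain
$$
\Lambda(a_n)<\infty,\qquad \Lambda\big(a_n\mathbf 1_{\{X_n\in T_n^3\}}\big)\le\frac{\Delta}{1-2\eta}. \tag{5.2}
$$

*Step 2: the remaining indices contribute nothing.* Set
$$
\psi_n:=\big(\rho_n^2+d_{T_n^2}^2\big)^{1/2}.
$$
Since $\rho_n$ is nonincreasing, $\psi_{n+1}\le\psi_n$. Moreover,
$$
\max\{d_n,\rho_n\}\le\psi_n(X_n)\le d_n+C\rho_n\to0.
$$
We estimate $\mathcal D_n\psi$ for large $n$ in two cases.

*Case 1: $X_n\notin T_n^1$.* By (2.4), (2.7) and (2.8),
$$
\mathcal D_n\psi\le-\varepsilon_n\langle\nabla\psi_n(X_n),g_n\rangle+C\big(\varepsilon_n^2A_n+\alpha_n+\sigma^2\varepsilon_n^2\rho_n^{-3}\big).
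$$
Lemma 4.2(iii) gives $A_n\ge c_\eta\rho_n^{\gamma-1}$. By (2.5), the last term is therefore at most $C_\eta(\varepsilon_n+\kappa_n)a_n$.

If $\nabla\psi_n(X_n)\ne0$, its direction $p$ satisfies $\langle p,y-X_n\rangle\le0$ for $y\in T_n^2$. Then (2.6) shows that $p\in\mathcal N_{C\rho_n}(X_n)\subset\mathcal N_\delta(X_n)$, and Lemma 4.2(i) applies. If also $X_n\notin T_n^3$, then (2.6) gives $d_{T_n^2}(X_n)\ge r\eta\rho_n/3$, whence $\|\nabla\psi_n(X_n)\|\ge c_\eta$. Altogether,
$$
\mathcal D_n\psi\le-c_\eta a_n\mathbf 1_{\{X_n\notin T_n^3\}}+C_\eta(\varepsilon_n+\kappa_n)a_n. \tag{5.3}
$$

*Case 2: $X_n\in T_n^1$.* Now $d_n=0$, $\psi_n(X_n)=\rho_n$, and $X_n+\frac13r\eta\rho_n\mathbb B+N\subset T_n^2$. Write
$$
X_{n+1}-X_n=\big[\alpha_n(u-X_n)-(1-\alpha_n)\varepsilon_n(g_n+\zeta_n)\big]-(1-\alpha_n)\frac{\sigma\varepsilon_n}{\rho_n}W_n. \tag{5.4}
$$
The component of the bracket in $N^\perp$ has norm at most $C(\alpha_n+\varepsilon_n\rho_n)$. By (2.5), this is eventually below $r\eta\rho_n/6$. Using $(t-t_0)_+\le t^3/t_0^2$ for $t\ge0$ and $t_0>0$, we get
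$$
\mathcal D_n\psi\le\mathbb E_n\Big(\frac{\sigma\varepsilon_n\|W_n\|}{\rho_n}-\frac{r\eta\rho_n}{6}\Big)_+\le C_\eta\,\frac{\sigma^2\varepsilon_n^2}{\rho_n^2}\cdot\frac{\sigma\varepsilon_n}{\rho_n^3}. \tag{5.5}
$$
The last factor tends to zero because $\kappa_n\to0$ and $\gamma\ge2$. The right-hand side is thus summable by (2.3).

Combining (5.3) and (5.5), we find a summable sequence $(e_n)$ such that, eventually,
$$
c_\eta a_n\mathbf 1_{\{X_n\notin T_n^3\}}\le-\mathcal D_n\psi+o(1)\,a_n+e_n.
$$
Lemma 3.2 and $\Lambda(a_n)<\infty$ give $\Lambda(a_n\mathbf 1_{\{X_n\notin T_n^3\}})=0$. Adding (5.2) and letting $\eta\downarrow0$ proves that $\Lambda(a_n)\le\Delta$.

*Step 3: identification of the limit.* The recursion can be written as
$$
u-X_{n+1}=(1-\alpha_n)(u-X_n)+(1-\alpha_n)\varepsilon_ng_n+(1-\alpha_n)\varepsilon_n(G_n-g_n).
$$
By Lemma 3.1, the last terms form an a.s. convergent martingale series, so their anchored sums tend to zero. The contribution of $u-X_0$ also vanishes. Since $\|g_n\|_K\le A_n$,
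$$
\limsup_n\|u-X_n\|_K\le\Lambda(a_n)\le\Delta.
$$
Hence $(X_n)$ is bounded. Its cluster points lie in $S$ by Lemma 3.1, and therefore in $\Pi_K(u)$. ∎

**Remark 5.2.** The selected set depends only on $u$, $S$ and $K$, and it is a singleton if $S$ or $K$ is strictly convex. Every norm arises in this way. Given its unit ball $K$, take a symmetric measure $\nu_0$ with support $K$ and $\int vv^\top d\nu_0\preceq I$. Adding symmetric atoms in $K$ along the eigenvectors of $I-\int vv^\top d\nu_0$ produces a stencil.

## 6. Selection of the Euclidean projection

Here $S$ need not be smooth. We require instead that
$$
\|\nabla f(x)-\nabla f(y)\|\le Ct^{\gamma-2}\|x-y\|\qquad\text{whenever }d_S(x),d_S(y)\le t,\quad 0<t\le1, \tag{6.1}
$$
which is automatic for $\gamma=2$. If $\sigma>0$, we also require nondegenerate noise:
$$
\mathbb E_n[W_nW_n^\top]\succeq cI. \tag{6.2}
$$

The bias is comparable to the gradient only in a layer of width $O(\rho_n)$ around $\partial S$. The following lemma shows that this layer has a negligible effect when $\kappa_n\to\infty$.

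**Lemma 6.1.** *Assume (6.1), and (6.2) if $\sigma>0$. If $\kappa_n\to\infty$, then $\Lambda(\varepsilon_n\beta_n)=0$ a.s.*

*Proof.* Put $F_n:=\varepsilon_n\|\nabla f(X_n)\|$ and $B_n:=\varepsilon_n\beta_n$. Fix an integer $M\ge1$ and define
$$
\Omega_n:=\{X_n\notin S_{\rho_n},\ d_n\le M\rho_n\},\qquad J_n:=\min\Big\{\frac{\sigma^2\varepsilon_n^2}{\rho_n^3},\frac{\sigma\varepsilon_n}{\rho_n}\Big\}\mathbf 1_{\Omega_n}.
$$
We prove three estimates, each valid for all large $n$.

*The bias.* If $X_n\in S_{\rho_n}$, then $\beta_n=0$. If $d_n>M\rho_n$, then (6.1) and (2.1) give
$$
\beta_n\le C\rho_nd_n^{\gamma-2}\le\frac CM\|\nabla f(X_n)\|.
$$
On $\Omega_n$ we have $B_n\le C_M\varepsilon_n\rho_n^{\gamma-1}$. By (2.5), this is $o(\alpha_n+\sigma^2\varepsilon_n^2\rho_n^{-3})$. If $\sigma>0$, it is also $o(\sigma\varepsilon_n/\rho_n)$. Hence
$$
B_n\le\frac CMF_n+o(1)(\alpha_n+J_n). \tag{6.3}
$$

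*The gradient.* Since $x^\circ+2s_0r\mathbb B\subset S$, convexity gives $\langle\nabla f(x),x-x^\circ\rangle\ge2s_0r\|\nabla f(x)\|$. Let $Q:=(1+d_{x^\circ+N}^2)^{1/2}$. Eventually $Q(X_n)\le C$. Because $\nabla f\in N^\perp$, it follows that
$$
\langle\nabla Q(X_n),\nabla f(X_n)\rangle\ge c\|\nabla f(X_n)\|.
$$
By (2.7) and (2.8), $\mathcal D_nQ\le C\alpha_n-cF_n+CB_n+\tau_n/2$. Lemma 3.2 therefore gives
$$
F_n\le C(\alpha_n+B_n)+e_n,\qquad\text{where }\Lambda(e_n)\le C. \tag{6.4}
$$

*The time spent in the layer.* Let $\psi_n:=(\rho_n^2+d_{S_{2\rho_n}}^2)^{1/2}$. By (2.6), $\psi_n(X_n)\to0$ and $\psi_{n+1}\ge\psi_n-C(\rho_n-\rho_{n+1})$. Set
$$
\widetilde X_n:=X_n-(1-\alpha_n)\sigma\varepsilon_n\rho_n^{-1}W_n.
$$
The function $\psi_n$ is $1$-Lipschitz and invariant under $N$. Bounding the bracket in (5.4) by means of (2.2) and Assumption 2.2, we find
$$
\mathbb E_n\psi_n(\widetilde X_n)-\psi_n(X_n)\le\mathcal D_n\psi+C(\rho_n-\rho_{n+1})+C(\alpha_n+F_n+B_n). \tag{6.5}
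$$
The left-hand side is nonnegative by Jensen's inequality. We claim that it is at least $c_MJ_n$, and we may assume that $\sigma>0$ and $\Omega_n$ occurs.

By (2.6), $t:=d_{S_{2\rho_n}}(X_n)/\rho_n$ lies in $[r,M+C]$. Let $p$ be the unit direction of $\nabla\psi_n(X_n)$, and put $\chi(t):=(1+t_+^2)^{1/2}$. Convexity of the distance gives
$$
\psi_n(X_n)=\rho_n\chi(t),\qquad \psi_n(\widetilde X_n)\ge\rho_n\chi(t+z),\qquad z:=-(1-\alpha_n)\frac{\sigma\varepsilon_n}{\rho_n^2}\langle p,W_n\rangle.
$$
The function $\chi$ is convex, and $\chi''\ge c_M$ on $(t-r,t+r)$. Consequently, for every real $z$,
$$
\chi(t+z)\ge\chi(t)+\chi'(t)z+c_M\min\{z^2,|z|\}.
$$
Hölder's inequality, (6.2) and the third-moment bound imply $\mathbb P(|\langle p,W_n\rangle|\ge c\mid\mathcal F_n)\ge c$. Since $\mathbb E_nz=0$, taking conditional expectations proves the claim. By (6.5) and Lemma 3.2,
$$
J_n\le C_M(\alpha_n+F_n+B_n)+e_n',\qquad\text{where }\Lambda(e_n')\le0. \tag{6.6}
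$$

To combine the estimates, bound the $o(1)$ in (6.3) by $\theta:=1/(M(1+C_M))$, with $C_M$ from (6.6). Substituting (6.6) and then (6.4) gives
$$
B_n\le\frac{C_1}M(\alpha_n+B_n)+\frac{C_2}Me_n+\theta e_n',
$$
where $C_1,C_2>0$ do not depend on $M$. For $M\ge2C_1$, absorb $B_n$ into the left-hand side and apply $\Lambda$. Then $\Lambda(B_n)\le C/M$, and we let $M\to\infty$. ∎

**Theorem 6.2.** *Under Assumptions 2.1 and 2.2, suppose that (6.1) holds, and (6.2) if $\sigma>0$. If $\kappa_n\to\infty$, then $X_n\to P_S(u)$ a.s.*

*Proof.* As in [5], we compare with the exact orbit
$$
Y_0=X_0,\qquad Y_{n+1}=\alpha_nu+(1-\alpha_n)(Y_n-\varepsilon_n\nabla f(Y_n)).
$$
Theorem 3.4 of [5] states that $Y_n\to P_S(u)$ if $\alpha_n\in(0,1)$ and $\varepsilon_n\in(0,2/L]$ tend to zero, $\sum\alpha_n=\infty$, and $\varepsilon_n/\alpha_n\to\infty$. These conditions follow from Assumption 2.2.

Fix $\theta>0$ and let $Z_n:=(\theta^2+\|X_n-Y_n\|^2)^{1/2}$. The map $I-\varepsilon_n\nabla f$ is nonexpansive [1]. Convexity and (2.8) with $E=\{0\}$ therefore give
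$$
\mathbb E_nZ_{n+1}\le(1-\alpha_n)Z_n+\theta\alpha_n+\varepsilon_n\|b_n\|+\frac{\tau_n}{2\theta}.
$$
The series $\sum_n(Z_{n+1}-\mathbb E_nZ_{n+1})$ converges by Lemma 3.2. Iterating and using (2.2) and Lemma 6.1, we obtain $\limsup Z_n\le\theta$. Hence $X_n-Y_n\to0$. ∎

## 7. Applications

### 7.1. Coordinate differences and random signs

Suppose that each function value is observed with a fresh i.i.d. centered error of variance $\sigma^2$ and finite third absolute moment.

The Kiefer–Wolfowitz estimator [9] takes a central difference along every coordinate vector $\mathbf e_i$. Its stencil is $\nu=\frac12\sum_i(\delta_{\mathbf e_i}+\delta_{-\mathbf e_i})$, so $\|\cdot\|_K=\|\cdot\|_1$, and $\zeta_n=0$.

SPSA [12] takes one central difference along a fresh uniform $V_n\in\{-1,1\}^d$. Its stencil is the law of $V_n$, so $\|\cdot\|_K=\|\cdot\|_\infty$. Here $\zeta_n=D(V_n)V_n-g_n$. The required bounds follow from $|D(v)|\le LR(d_n+R\rho_n)$ and $\mathbb E_n|D(V_n)|=A_n$.

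When $\sigma>0$, both estimators have $\mathbb E_n[W_nW_n^\top]=\frac12I$ and bounded third moments. They thus satisfy the oracle conditions in Assumption 2.2 and (6.2), with no prior bound on the orbit.

### 7.2. Power schedules

Let $\gamma=2$, $\alpha_n\asymp n^{-a}$, $\varepsilon_n\asymp n^{-b}$ and $\rho_n\asymp n^{-s}$, subject to (2.3). Then $\kappa_n\asymp n^{b+s-a}+\sigma^2n^{4s-b}$. Define
$$
s^*:=\begin{cases}a-b,&\sigma=0,\\ \min\{a-b,\ b/4\},&\sigma>0.\end{cases}
$$
For smooth $S$, Theorem 5.1 applies when $s<s^*$ and Theorem 6.2 applies when $s>s^*$. The selection is therefore determined for every admissible power schedule except $s=s^*$.

### 7.3. Fitting data up to a tolerance

**Corollary 7.1.** *Let $H\ne0$ be a matrix, assume $\min_x\|Hx-y\|<\lambda$, and put $f(x)=\frac12(\|Hx-y\|-\lambda)_+^2$. Take $u=0$ and, after an admissible finite prefix,*
$$
\alpha_n=\frac1{n+2},\qquad \varepsilon_n=n^{-3/4},\qquad \rho_n=n^{-s},\qquad 0<s<\tfrac14.
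$$
*With the oracles of Section 7.1, the distance from $X_n$ to the solution set of*
$$
\min\{\|x\|_q:\ \|Hx-y\|\le\lambda\}
$$
*tends to zero a.s., where $q$ is given by the following table.*

| Regime | Kiefer–Wolfowitz | SPSA |
|---|---|---|
| $\sigma=0$ | $q=1$ | $q=\infty$ |
| $\sigma>0$ and $s<3/16$ | $q=1$ | $q=\infty$ |
| $\sigma>0$ and $s>3/16$ | $q=2$ | $q=2$ |

*Proof.* The function $f$ is half the squared distance from $Hx$ to a ball, so it is convex with Lipschitz gradient. The set $S$ is the sum of $N=\ker H$ and a solid ellipsoid in $N^\perp$, so it is smooth and has interior.

Let $\phi(x):=\|Hx-y\|-\lambda$ and choose $x^\circ$ with $\phi(x^\circ)<0$. Any $x\notin S$ can be written as $x=z+t(z-x^\circ)$ with $z\in\partial S$ and $t>0$. Then $d_S(x)\le Ct$, while convexity gives $\phi(x)\ge t|\phi(x^\circ)|$. Hence Assumption 2.1 holds with $\gamma=2$.

Finally, (2.3) holds and $\kappa_n\asymp n^{s-1/4}+\sigma^2n^{4s-3/4}$. Apply Theorems 5.1 and 6.2. ∎

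The case $q=1$ is the constrained form of basis pursuit denoising [4]. Every schedule in Corollary 7.1 violates (1.2).

## 8. Comparison with related work

To our knowledge, neither the selection of $\Pi_K(u)$ nor its reversal by observation noise has been identified before.

### 8.1. Colao–Foglia

The results of [5] allow arbitrary solution sets and, for abstract oracles, arbitrary separable Hilbert spaces. They treat the bias as a summable perturbation, so the limit is always $P_S(u)$. Our geometric assumptions are stronger, but we determine the limit when the bias changes it.

For power schedules, (1.2) reads $b+s>(1+a)/2$. When $\gamma=2$, Theorem 6.2 needs only $b+s>a$, or alternatively $\sigma>0$ and $4s>b$. For $a=1$, Theorem 5.1 shows that the exponent threshold in (1.2) cannot be lowered in general.

### 8.2. Zhang–Li–Thekumparampil–Oh–Muehlebach–He

Zhang et al. [15] show that the Gaussian two-point method approximately minimizes the Hessian trace over the solution set of a sufficiently smooth convex function. Bruno and Lim [3] study the related curvature regularization for Langevin dynamics. In these works the mean estimator is the gradient of a smoothed objective. The mean fields of Kiefer–Wolfowitz and SPSA are in general not gradients. Moreover, if $f$ is $C^2$ and $S$ has interior, the Hessian vanishes on all of $S$, so its trace does not distinguish between minimizers.

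### 8.3. Xie–Li and steepest descent

Non-Euclidean implicit bias is well known for methods whose update is defined by a norm; see Gunasekar, Lee, Soudry and Srebro [6]. Xie and Li [14] identify normalized steepest descent with weight decay as a Frank–Wolfe method. Step 3 of Theorem 5.1 shares their observation that weight decay makes the iterate a weighted sum of past updates. In (1.1), however, the update is linear in the observed values, and its mean converges uniformly to the Euclidean gradient. The norm appears only through the contact of the stencil with $\partial S$.

### 8.4. Reflected processes

The field $g_\rho$ acts like a penalty for oblique reflection, a construction studied for diffusions by Sarantsev [11]. Bounding the total reflection with a test function is a classical device of Lions and Sznitman [10]. The interior-ball estimate behind (6.4) goes back to Tanaka [13], and (6.6) is a discrete version of the usual local-time bound on occupation time. The cyclic matrix in Example B.2 is that of Bernard and El Kharroubi [2]. No theorem from these works is needed in our proofs.

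## 9. Conclusion

For solution sets with interior and smooth boundary, finite-difference HalpernSGD obeys one of two selection rules. It projects the anchor in the stencil norm when $\kappa_n\to0$, and in the Euclidean norm when $\kappa_n\to\infty$. The differencing directions and the observation noise can therefore determine the limit itself.

We do not know whether the iterates always converge when $S$ is smooth and $\kappa_n$ has a positive finite limit. It also remains open whether they converge in Theorem 5.1 when $\Pi_K(u)$ is not a singleton. Solution sets with empty interior are not covered.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *The functional $\Lambda$ is positively homogeneous, and it is subadditive on sequences with $\Lambda<+\infty$. It preserves eventual inequalities, and $\Lambda(\alpha_n)=1$. If $\sum_ne_n$ converges, then $\mathcal M_n(e)\to0$. If $z_n\ge0$, then $\Lambda(\pm(z_{n+1}-z_n))\le\limsup z_n$.*

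*Proof.* We have $\mathcal M_n(e)=\sum_{k<n}e_k\prod_{k<i<n}(1-\alpha_i)$. The weights are positive, and each tends to zero as $n\to\infty$ because $\sum\alpha_n=\infty$. Also, $\mathcal M_n(\alpha)=1-\prod_{i<n}(1-\alpha_i)\to1$. This proves the first two sentences.

If $e_n=z_{n+1}-z_n$, induction gives $\mathcal M_n(e)=z_n-\bar z_n$, where $\bar z_0=z_0$ and $\bar z_{n+1}=(1-\alpha_n)\bar z_n+\alpha_nz_n$. If $z_n$ converges, then $\bar z_n$ has the same limit. If $z_n\ge0$, then $\bar z_n\ge0$ and $\limsup\bar z_n\le\limsup z_n$. The last two claims follow. ∎

**Lemma A.2.** *The inclusions (2.6) hold.*

*Proof.* The first follows from $r(t-s)\mathbb B+sK\subset tK$. For the second, let $y\in S_s$. After a translation by an element of $N$, we may assume that $\|y-x^\circ\|\le C$. Put $\theta:=(t-s)/(2s_0-s)$. By convexity, $(1-\theta)y+\theta x^\circ\in S_{(1-\theta)s+2\theta s_0}=S_t$, and this point is within $C(t-s)$ of $y$. ∎

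## Appendix B. Counterexamples

Both examples use exact coordinate differences, so $G_n=g_n$ and $\sigma=0$. They satisfy Assumptions 2.1 and 2.2 with $\gamma=2$.

**Example B.1.** A constant $\kappa_n$ can give a limit that is neither projection. In $\mathbb R^2$, let
$$
p=(\tfrac45,\tfrac35),\qquad f(x)=\tfrac12(|\langle p,x\rangle|-1)_+^2,\qquad u=2p,\qquad X_0=p.
$$
For a large $n_0$, take $\varepsilon_n=(n+n_0)^{-2/3}$, $\rho_n=(n+n_0)^{-1/3}$ and $\alpha_n=\kappa\varepsilon_n\rho_n$, where $\kappa=91/500$.

Put $z_n:=(\langle p,X_n\rangle-1)/\rho_n$, so that $z_0=0$. While $|z_n|\le\frac12$, the $i$th component of $g_n$ is $\rho_n(z_n+p_i)^2/4$. Hence
$$
\rho_{n+1}z_{n+1}=\alpha_n+(1-\alpha_n)\rho_n\big(z_n-\varepsilon_n\phi(z_n)\big),\qquad \phi(z):=\tfrac14\sum_ip_i(z+p_i)^2.
$$
Here $\phi(0)=\kappa$ and $\frac1{10}\le\phi'\le1$ on $[-\frac12,\frac12]$. Since $\rho_n/\rho_{n+1}=1+O(\varepsilon_n\rho_n)$,
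$$
|z_{n+1}|\le(1-\varepsilon_n/10)|z_n|+C\varepsilon_n\rho_n,
$$
with $C$ independent of $n_0$. For large $n_0$, induction keeps $|z_n|\le\frac12$, and then $z_n\to0$.

It follows that $\varepsilon_ng_n/\alpha_n\to(\frac{80}{91},\frac{45}{91})$. By the recursion in Step 3 of Theorem 5.1, $u-X_n$ has the same limit. The Euclidean projection would give $(\frac45,\frac35)$, and the $\ell^1$ projection would give $(\frac54,0)$.

**Example B.2.** If $S$ is a polytope, the iterates may fail to converge although $\kappa_n\to0$. Index the coordinates of $\mathbb R^{12}$ by $j\in\mathbb Z/3\mathbb Z$ and $k\in\{1,2,3,4\}$, and let
$$
f(x)=\frac12\sum_{j,k}\Big(1-x_{j,k}-\frac34\sum_{l=1}^4x_{j+1,l}\Big)_+^2+\frac12\sum_{j,k}(|x_{j,k}|-3)_+^2.
$$
This squared hinge loss has a $17$-Lipschitz gradient. Its solution set is a polytope with $(1,\dots,1)$ in its interior. Quadratic growth follows from Hoffman's theorem [8], which bounds the distance to a nonempty polyhedron by a constant times the constraint violation. Take $u=0$ and
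$$
\varepsilon_n=10^{-1}(n+1)^{-2/3},\qquad \rho_n=10^{-2}(n+1)^{-1/6},\qquad \alpha_n=10^{-5}(n+1)^{-1}.
$$
Then $\kappa_n\to0$ and $\alpha_n\le\varepsilon_n\rho_n/100$.

By symmetry, the iteration preserves the points with $x_{j,k}=y_j$ for all $k$. Start from $y=(1,2,1)$, and define
$$
w_j:=y_j+3y_{j+1}-1,\qquad \ell_j:=8y_{j+1}-9y_j.
$$
We claim that at every step $n$,
$$
0\le y_j\le2\ \text{ and }\ w_j\ge\tfrac34\rho_n\ \text{ for all }j,\qquad \max_j\ell_j\ge0. \tag{B.1}
$$
This holds initially. Suppose that it holds at step $n$, and drop the index $n$. A query along the coordinate $(j,k)$ can activate only the $(j,k)$ term of the first sum. The next iterate is therefore
$$
y_j^+=(1-\alpha)(y_j+\varepsilon m_j),\qquad m_j:=\frac{(\rho-w_j)_+^2}{4\rho}\le\frac\rho{64}.
$$
If $m_j>0$, then $y_j<1+\rho$. Thus $0\le y_j^+\le2$ in every case. The map $w\mapsto w+\varepsilon(\rho-w)_+^2/(4\rho)$ is increasing for $w\ge0$, so
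$$
1+w_j^+\ge(1-\alpha)\Big(1+\frac34\rho+\frac{\varepsilon\rho}{64}\Big)\ge1+\frac34\rho.
$$
Since the radius decreases, the second part of (B.1) is preserved.

For the third part, choose $j$ maximizing $\ell_j$. Direct expansion gives
$$
\ell_j-\ell_{j+1}=6w_j-w_{j+1}-5w_{j+2},\qquad 4\ell_j=-1+9w_j+5w_{j+1}-15w_{j+2}.
$$
If $w_j<\rho$, the first identity gives $w_{j+1}\le6\rho$, and the second gives $4\ell_j\le-1+39\rho<0$. This contradicts (B.1). Hence $m_j=0$ and $\ell_j^+=(1-\alpha)(\ell_j+8\varepsilon m_{j+1})\ge0$, which completes the induction.

Now suppose that the iterates converge, with limits $\bar y\ge0$ and $\bar w\ge0$. If $\bar w_j>0$, then eventually $m_j=0$, and $\sum\alpha_n=\infty$ forces $\bar y_j=0$. Thus $\bar y_j\bar w_j=0$ for every $j$.

If some $\bar y_j$ vanished, then $\bar w\ge0$ would give $\bar y_{j+1}\ge\frac13$ and $\bar y_{j+2}\ge1$, hence $\bar y_{j+1}\bar w_{j+1}>0$. So all $\bar y_j$ are positive, $\bar w=0$, and $\bar y=(\frac14,\frac14,\frac14)$. At this point every $\ell_j$ equals $-\frac14$, which contradicts (B.1). The iterates therefore do not converge.
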